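# An Inverse Theorem for the Erdős Discrepancy Problem on Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an infinite $\pm1$ sequence $x$, let $W(N)$ be the largest imbalance of at most $N$ consecutive terms of a homogeneous arithmetic progression, of any difference and at any position. The improved Walters sequence has $W(N)=\log_3N+O(1)$, and it is built from the powers of one prime. We prove that such structure is unavoidable. If $W(N)\le(\log N)^{3/2-\varepsilon}$ for infinitely many $N$, then along typical progressions $x$ is locally almost periodic, with periods that are powers of a single prime. The exponent $3/2$ is optimal. We also prove that every sequence has $W(N)\ge c\log N$, with $c>0$ depending on the sequence. This is the analogue for segments of the growth rate conjectured by Erdős. Finally, the Walters sequence has the optimal leading constant in mean square among all sequences, and for $W$ among completely multiplicative sequences.

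## 1 Introduction

Discrepancy theory measures how evenly a two-coloring can split every member of a family of sets. A classical family is that of the homogeneous arithmetic progressions (HAPs) $(d,2d,\dots,md)$. Erdős [5] asked whether every $\pm1$ sequence has unbounded sums over HAPs, and he also proposed a rate.

**Conjecture 1.** For every $\pm1$ sequence $x$ there is $c>0$ such that $\max_{md\le N}|\sum_{i\le m}x_{id}|\ge c\log N$ for all $N$.

Tao [14] proved that the sums are unbounded, and McNamara [12] obtained a lower bound that is a small power of $\log\log N$. Logarithmic growth is attained by modified Dirichlet characters [2]. The basic example is the *improved Walters sequence*
$$x_{3^km}=(-1)^k\chi_3(m)\qquad(3\nmid m),$$
where $\chi_3$ is the non-principal character modulo $3$.

Following Konev and Lisitsa [9], Le Bras, Gomes and Selman [10] searched for long sequences of small discrepancy by computer. They observed that solutions tend to be nearly periodic. They imposed periodicity, or a Walters prefix, as extra constraints called *streamliners*, and they derived a periodic construction rule. Their best moduli, $9$ and $81$, are prime powers. This raises an inverse question: does small discrepancy force this structure?

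The closest earlier results assume multiplicativity. Multiplicative sequences with *bounded* sums are classified in [7, 8]. For characters modified at $s\ge1$ primes, the partial sums are $\Omega(\log N)$ [4, 8] and, for primitive characters, $\Omega((\log N)^{(s-3)/2})$ [1].

In this paper, we answer the inverse question for arbitrary sequences, with discrepancy measured on all *segments* of HAPs:
$$W(N)=\max_{d\ge1,\ m\ge0,\ h\le N}\Big|\sum_{i=m+1}^{m+h}x_{id}\Big| .$$
We obtain the following.

- If $W(N)$ is slightly smaller than $(\log N)^{3/2}$ infinitely often, then typical stretches of $x$ are almost periodic with respect to the powers of one prime (Theorem 2). This fails for a sequence with $W(N)=O((\log N)^{3/2})$ (Theorem 1).
- Every sequence satisfies $W(N)\gg_x\log N$ (Theorem 3).
- The Walters sequence has the smallest possible mean square growth on typical segments, and we characterize the case of equality (Theorem 4). Among completely multiplicative sequences it also minimizes the growth of $W$ (Theorem 5).

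Since $W(N)$ dominates the quantity in Conjecture 1, these results do not settle that conjecture.

Section 2 makes the word "typical" precise. Section 3 shows how periodicity arises and what each prime costs. Section 4 gives the construction behind Theorem 1, and Section 5 derives the other theorems.

## 2 Problem Formulation

We write $e(\theta)=e^{2\pi i\theta}$ and $\widehat{\mathbb Z}=\prod_p\mathbb Z_p$, with Haar probability measure and coordinates $z_p$. Its characters are $z\mapsto e(\xi z)$ for $\xi\in\mathbb Q/\mathbb Z$. For a function $G$ on $\widehat{\mathbb Z}$, we denote by $G_q$ the part of its Fourier series whose frequencies have denominator exactly $q$.

**Definition 1 (Local limit).** Choose $d$ uniformly in $\{\prod_{p\le r}p^{a_p}:0\le a_p<r\}$. Independently, choose $n\in[1,M]$ with probability proportional to $1/n$. Put $z=n\in\widehat{\mathbb Z}$ and $X_h=x_{d(n+h)}$ for $h\in\mathbb Z$, with $X_h=1$ if $n+h\le0$. A *local limit* of $x$ is a limit in distribution of $(X,z)$ along any sequence $r,M\to\infty$.

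Local limits exist by compactness. Each one has three properties.

- **(L1)** Its law is invariant under $((X_h)_h,z)\mapsto((X_{h+1})_h,z+1)$.
- **(L2)** For $a\ge1$, conditionally on $a\mid z$, the pair $((X_{ah})_h,z/a)$ has the law of $(X,z)$.
- **(L3)** $|X_1+\dots+X_h|\le W(h)$ for all $h$.

Only (L2) needs comment. Write $x_{d(n+ah)}=x_{ad(n/a+h)}$. Given $a\mid n$, the law of $(ad,n/a)$ is within $o(1)$ in total variation of the original law of $(d,n)$.

The mean square discrepancy of a local limit is
$$\sigma^2(N)=\frac1N\sum_{h\le N}\mathbb E(X_1+\dots+X_h)^2\ \le\ W(N)^2 .$$

**Definition 2.** A sequence $X$ is *$p$-adically periodic* if the upper density of $\{h\ge1:X_{h+p^k}\ne X_h\}$ tends to $0$ as $k\to\infty$.

Suppose that $X_h=\Phi(z+h)$ for a measurable $\Phi:\widehat{\mathbb Z}\to\{\pm1\}$. By the ergodic theorem, for almost every $z$ the density in Definition 2 equals
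$$\tfrac14\|\Phi(\cdot+p^k)-\Phi\|_2^2=\sum_\xi|\widehat\Phi(\xi)|^2\sin^2(\pi p^k\xi).\tag{1}$$
Thus $X$ is $p$-adically periodic exactly when $\Phi$ is a function of $z_p$ alone.

## 3 Streamlined Structure

Fix a local limit. Implied constants in this section may depend on it.

### 3.1 The periodic part

Let $\mathcal I$ be the $\sigma$-algebra of shift-invariant events. Given such an event, the law of $z$ is invariant under $z\mapsto z+1$. Hence $z$ is Haar distributed and independent of $\mathcal I$. We may therefore write
$$\mathbb E[X_h\mid\mathcal I,z]=F(z+h),$$
where $F:\widehat{\mathbb Z}\to[-1,1]$ is a random function independent of $z$. Its Fourier coefficients are
$$\widehat F(\xi)=\lim_{H\to\infty}\frac1H\sum_{h\le H}X_h\,e(-\xi(z+h)).$$
When $a\mid z$, the same formula applied to $((X_{ah})_h,z/a)$ gives $\sum_{a\eta=\xi}\widehat F(\eta)$, which is the coefficient of $F(a\,\cdot)$ at $\xi$. By (L2), $F(a\,\cdot)$ has the same law as $F$ for every $a\ge1$. We call a random function with this property *stationary*.

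For a stationary $G$, put $v_G(q)=q\,\mathbb E\|G_q\|_2^2$, and let $v=v_F$. We claim that
$$v_G(pq)\ge v_G(q)\qquad\text{for every prime }p\mid q.\tag{2}$$
Indeed, if $\xi$ has denominator $q$, all $p$ solutions of $p\eta=\xi$ have denominator $pq$. Cauchy–Schwarz gives $\|(G(p\,\cdot))_q\|_2^2\le p\|G_{pq}\|_2^2$, and we take expectations.

Let $\mu$ be the spectral measure on $\mathbb R/\mathbb Z$, so that $\widehat\mu(h)=\mathbb EX_0X_h$. Put
$$\lambda=\mathbb E(X_0-F(z))^2=1-\mathbb E\|F\|_2^2 .$$
The next lemma is an instance of Tao's entropy decrement argument [15], as developed in [6, 16]. We include the proof because $x$ need not be multiplicative.

**Lemma 1.** The measure $\mu$ is $\lambda$ times Lebesgue measure, plus an atom of mass $v(q)/(q\varphi(q))$ at each reduced fraction $a/q$.

*Proof.* Fix $h\ge1$. Let $\mathcal P_k$ be the set of primes in $(2^{k-1},2^k]$, and let $Z_k=(z\bmod p)_{p\in\mathcal P_k}$. Put $H_k=(h+1)2^k$ and $Y_k=(X_1,\dots,X_{H_k})$. Write $\mathbf H$ for entropy and $\mathbf I$ for mutual information, and set $r_k=\mathbf H(Y_k\mid Z_{<k})/H_k$. By (L1), subadditivity, and the independence of the residues,
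$$r_{k+1}\le\frac{\mathbf H(Y_k\mid Z_{\le k})}{H_k}\le r_k-\frac1{H_k}\sum_{p\in\mathcal P_k}I_p,\qquad I_p=\mathbf I(Y_k;z\bmod p).$$
Since $H_k\le2(h+1)p$, we get $\sum_pI_p/p<\infty$.

Consider $X_iX_{i+ph}$, where $i\in[1,p]$ is defined by $p\mid z+i$. This is a function of $Y_k$ and $z\bmod p$. By (L1) and (L2) its mean is $\widehat\mu(h)$. If the two arguments were independent, its mean would be $\widehat\mu(ph)$. Pinsker's inequality gives $|\widehat\mu(h)-\widehat\mu(ph)|^2\le2I_p$. Hence $\widehat\mu(h)$ is the limiting average of $\widehat\mu(ph)$ over primes with weights $1/p$.

For irrational $\xi$, the multiples $p\xi$ are equidistributed by Vinogradov's theorem. For $\xi$ of denominator $q$, they are equidistributed among the reduced fractions $a/q$ by Dirichlet's theorem. So $\mu$ is a multiple of Lebesgue measure plus rational atoms whose mass depends only on the denominator. Finally, $\mu(\{\xi\})=\mathbb E|\widehat F(\xi)|^2$ for rational $\xi$, by the mean ergodic theorem. ∎

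For $q>1$ we have $\sum_{(a,q)=1}\sin^{-2}(\pi a/q)=\frac{q^2}3\prod_{p\mid q}(1-p^{-2})$. The average of $\sin^2(\pi ha/q)$ over $h\le N$ is $\frac12+O(q/N)$. Lemma 1 therefore yields
$$\sigma^2(N)\ \ge\ \frac{\lambda N}2+\frac{v(1)N^2}3+\frac{1-o(1)}6\sum_{1<q\le N/\log N}v(q)\prod_{p\mid q}\Big(1+\frac1p\Big).\tag{3}$$
By (2), if $v(q_0)>0$ and $q_0$ has $s$ distinct prime factors, then
$$\sigma^2(N)\gg(\log N)^s.\tag{4}$$

### 3.2 The cost of one or two primes

The bound (4) is too weak for our purposes when $s\le2$. The main step of the paper is to gain almost a further factor $\sqrt{\log N}$ in $W$.

**Proposition 1.** Suppose that $v(q_0)>0$.

(a) If $q_0$ has exactly one prime factor, then $W(N)\gg\log N$.

(b) If $q_0$ has exactly two prime factors, then $W(N)\gg(\log N)^{3/2}/(\log\log N)^4$ for all large $N$.

We first replace $F$ by a function of bounded complexity. Call $G$ *balanced* if $|\sum_{i=1}^hG(z+i)|\le W(h)$ for all $h$ and almost all $z$. The balanced functions form a closed, convex, translation-invariant subset of $L^2$. In particular, conditioning on $z\bmod q$ preserves this set.

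**Lemma 2.** Almost surely, $F(u\,\cdot)$ is balanced for every unit $u\in\widehat{\mathbb Z}^\times$.

*Proof.* By (L3) and stationarity, almost surely $F(a\,\cdot)$ is balanced for all $a\ge1$. Given $\delta>0$, choose $F'$ of some period $Q$ with $\|F-F'\|_2\le\delta$. Let $a$ range over the primes congruent to $u$ modulo $Q$. The events $a\mid z$ are independent and $\sum1/a=\infty$. Hence $\sum_{a\le A}1_{a\mid z}\big/\sum_{a\le A}a^{-1}\to1$ in $L^2$.

It follows that for one such $a$, the mean of $|F-F'|^2$ on $a\widehat{\mathbb Z}$ is at most $4\delta^2$. Since $F'(a\,\cdot)=F'(u\,\cdot)$, we obtain $\|F(a\,\cdot)-F(u\,\cdot)\|_2\le3\delta$. Now let $\delta\to0$. ∎

Let $R$ be the product of the one or two primes dividing $q_0$, and choose $J$ with $q_0\mid R^J$. Let $U$ be the group of units congruent to $1$ modulo $R^J$. With $u_0$ an independent uniform unit, define
$$G(z)=\int_UF(u_0uz)\,du .$$
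Then $G$ is stationary, balanced, $U$-invariant and bounded by $1$. Its law is invariant under all units, and $v_G(q_0)=v(q_0)$.

For large $K$, let $\mathcal Q=\{\prod_{p\mid R}p^{i_p}:J<i_p\le J+K\}$. For $q\in\mathcal Q$, let $S_q$ be the function of period $q$ and mean zero with $S_q(z)-S_q(z-1)=G_q(z)$. Define the step function $s_q(\theta)=S_q(\lfloor q\theta\rfloor)$ on $\mathbb R/\mathbb Z$.

**Lemma 3.** Put $V=4R^J$ and $\kappa=v(q_0)/40$. For $q\in\mathcal Q$:

(i) $s_q$ has at most $R^J$ jumps, and both its total variation and its supremum norm are at most $V$;

(ii) $\widehat{s_q}(a)=0$ unless $(a,R)=1$;

(iii) $\mathbb E\|s_q\|_2^2\ge\kappa$.

Moreover, $S=\sum_{q\in\mathcal Q}S_q$ satisfies $|S|\le4W(R^{J+K})$.

*Proof.* Let $p\mid R$ and $p^i\,\|\,q$. Both $G_q$ and $S_q$ sum to zero over each coset $z+(q/p)\mathbb Z$ modulo $q$. This gives (ii).

If $p^{i-J}\nmid z$, that coset lies in the $U$-orbit of $z$, so $G_q(z)=0$. Thus $G_q$ is supported on the multiples of $q/R^J$. Also $|G_q|\le4$, because $G_q$ is a signed sum of at most four conditional expectations of $G$. This gives (i).

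By (2) and invariance under units, $\mathbb E|\widehat G(1/q)|^2\ge v(q_0)/q^2$. Since $\|s_q\|_2\ge|\widehat G(1/q)|/|1-e(1/q)|$ and $4\pi^2<40$, we get (iii).

Finally, $\sum_{q\in\mathcal Q}G_q$ is also a signed sum of at most four conditional expectations of $G$, each of which is balanced. As $S$ has period $R^{J+K}$ and mean zero, the last claim follows. ∎

*Proof of Proposition 1.* We make $S(z)$ large by choosing a sparse set of digits of $z$ greedily. Accumulating gains over separated scales is a classical idea [4, 13]. The difficulty here is that each choice biases the later ones.

**Choosing digits.** Fix $G$. Write $R=p$ in case (a) and $R=p\ell$ in case (b). Let $y=z\bmod\ell^{J+K}$, which is absent in case (a). Decompose
$$S=\sum_{J<i\le J+K}A_i,\qquad A_i=\sum_{q\in\mathcal Q,\ p^i\|q}S_q .$$
The function $A_i$ depends on $y$ and on the first $i$ digits of $z_p$. Its mean over the $i$-th digit is zero.

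Take integers $B,m$ with $mB\le K$, and let $\Lambda=\{J+B,J+2B,\dots,J+mB\}$. Choose $y$ uniformly, and then the digits of $z_p$ in order. At a position $i\in\Lambda$, take a digit that maximizes $A_i$. Elsewhere, take a uniform digit. The resulting law $\nu$ has density at most $p^m$ with respect to the uniform law.

Let $f_i$ be the conditional mean of $|A_i|$, under the uniform law, given $y$ and $z\bmod p^{i-B}$. The maximum of a function of mean zero is at least half its mean absolute value. Also $\mathbb E_\nu A_i=0$ for $i\notin\Lambda$. Therefore
$$4W(R^{J+K})\ \ge\ \mathbb E_\nu S\ \ge\ \frac12\sum_{i\in\Lambda}\mathbb E_\nu f_i.\tag{5}$$

We will use that the average of a function over any translate of the grid $p^{-B}\mathbb Z/\mathbb Z$ differs from its integral by at most $p^{-B}$ times its variation.

**Case (a).** Here $f_i$ is such a grid average of $|s_{p^i}|$. Hence $f_i\ge\|s_{p^i}\|_2^2/V-Vp^{-B}$. For a large constant $B$, the mean of this bound over $G$ is at least $\kappa/2V$. With $m=\lfloor K/B\rfloor$, (5) gives $W(p^{J+K})\gg K$. As $W$ is nondecreasing, (a) follows.

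**Case (b): the mean of $f_i$.** Take $B=\lceil4\log_2K\rceil$. Fix $i\in\Lambda$ and $z\bmod p^i$, and let $y$ be uniform. Put
$$s_j=s_{p^i\ell^j},\qquad\theta_j=\{z/(p^i\ell^j)\},\qquad n_j=\ell^{J+K-j}.$$
Replacing $z$ by $z+tp^{i-B}\ell^{J+K}$, with $t$ uniform modulo $p^B$, shows that
$$f_i=\mathbb E_t|A|,\qquad A=\sum_{J<j\le J+K}s_j(\theta_j+n_jt/p^B).$$
For fixed $t$, the summands are martingale differences in the digits of $y$, bounded by $V$. So they are orthogonal, and Azuma's inequality gives $\mathbb E_{y,t}A^4\ll K^2$. Put $w_i=\sum_j\|s_j\|_2^2$. The grid estimate gives $\mathbb E_{y,t}A^2\ge w_i-1$ for large $K$. By Hölder's inequality,
$$\mathbb E_yf_i\ \ge\ \frac{(\mathbb E_{y,t}A^2)^{3/2}}{(\mathbb E_{y,t}A^4)^{1/2}}\ \ge\ \frac{c\,(w_i-1)_+^{3/2}}{K}.\tag{6}$$

**Case (b): concentration of $f_i$.** We have
$$\theta_j=\theta_0\ell^{-j}+\sum_{k=1}^jb_k\ell^{k-j-1},$$
where $\theta_0$ is fixed and the $b_k$ are independent and uniform in $\{0,\dots,\ell-1\}$. Let $\tilde\theta_j$ be obtained by deleting the terms with $k\le j-B$. Let $\tilde s_j(\theta)$ be the average of $s_j$ over $[\theta-K^{-2},\theta+K^{-2}]$. Define
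$$g(b)=\mathbb E_t\Big|\sum_j\tilde s_j(\tilde\theta_j+n_jt/p^B)\Big|.$$
These replacements change the $j$-th summand only when $\theta_j+n_jt/p^B$ is within $2K^{-2}$ of a jump of $s_j$. This has probability $O(K^{-2})$ over $t$. Hence $|g-f_i|\le1$ for large $K$.

By Lemma 3, the $a$-th Fourier coefficient of $\tilde s_j$ vanishes if $p\mid a$. Otherwise it is at most $\beta(a)=V\min(1/|a|,K^2/a^2)$ in modulus. Note that $\sum_{a\ne0}\beta(a)\ll\log K$.

Given $b$, let $\psi(t)$ be the sign of the sum defining $g(b)$. For $J<j\le J+K$ put
$$\alpha_j=2\sum_{p\nmid a}\beta(a)\,\big|\mathbb E_t\,\psi(t)e(an_jt/p^B)\big|,$$
and put $\alpha_j=0$ otherwise. The order of $\ell$ modulo $p^B$ is $\gg p^B$, so it exceeds $K$. Thus, for each $a$ prime to $p$, the residues $an_j$ are distinct modulo $p^B$. The inequalities of Bessel and Minkowski give $\|\alpha\|_2\ll\log K$.

Using the same $\psi$ to bound $g(b')$ from below, we find for every $b'$ that
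$$g(b)-g(b')\le\sum_{j:\ \tilde\theta_j(b)\ne\tilde\theta_j(b')}\alpha_j\le\sum_{k:\ b_k\ne b_k'}c_k(b),\qquad c_k(b)=\sum_{k\le j<k+B}\alpha_j .$$
Here $\sum_kc_k(b)^2\le B^2\|\alpha\|_2^2\le\tau$ for some $\tau\ll\log^4K$, uniformly in $b$.

We now use the Talagrand–Marton inequality [3, Theorem 8.6]. It states that a function $g$ of independent variables with
$$g(b)-g(b')\le\sum_{k:\,b_k\ne b'_k}c_k(b),\qquad\sup_b\sum_kc_k(b)^2\le\tau,$$
satisfies $\mathbb Ee^{\zeta(\mathbb Eg-g)}\le e^{\zeta^2\tau/2}$ for all $\zeta>0$.

**Case (b): conclusion.** The last bound holds for each value of $z\bmod p^i$. Since $\nu$ has density at most $p^m$, Jensen's inequality gives
$$\zeta\,\mathbb E_\nu(\mathbb E_yg-g)\le m\log p+\zeta^2\tau/2 .$$
Optimizing $\zeta$ and using (6), we obtain
$$\mathbb E_\nu f_i\ \ge\ c\,(w_i-1)_+^{3/2}/K-2-\sqrt{2\tau m\log p}.$$
Now average over $G$. By Lemma 3(iii) and convexity, the first term has mean $\gg\sqrt K$. Take $m=\lfloor c'K/\log^4K\rfloor$ with $c'$ small. Then the whole right side has mean $\gg\sqrt K$, and (5) gives $W(R^{J+K})\gg K^{3/2}/\log^4K$. This proves (b). ∎

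## 4 Construction Rule

In this section, we show that two primes can be combined at a cost of $(\log N)^{3/2}$.

**Theorem 1.** There is a $\pm1$ sequence with $W(N)=O((\log N)^{3/2})$ such that, in every local limit, $X$ is almost surely not $p$-adically periodic for any prime $p$.

*Proof.* For an array of signs $\varepsilon$, define
$$x_{2^a3^bm}=\varepsilon(a,b)\,\chi_3(m)\qquad((m,6)=1).$$
Let $T(y)=\sum_{m\le y,\ (m,6)=1}\chi_3(m)$. This function has period $6$ and takes values in $\{0,1\}$. If $d=2^a3^bd_0$ with $(d_0,6)=1$, then
$$\sum_{i\le y}x_{id}=\chi_3(d_0)\sum_{j,k\ge0}\varepsilon(a+j,b+k)\,T\big(y/(2^j3^k)\big).\tag{7}$$
For an $L\times L$ array, set
$$\|\varepsilon\|=\max_{y\ge0}\Big|\sum_{0\le j,k<L}\varepsilon(j,k)\,T\big(y/(2^j3^k)\big)\Big|.$$
Only $\lfloor y\rfloor\bmod6^L$ matters in this maximum.

We construct symmetric random arrays of side $L=2,4,8,\dots$ such that
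$$\mathbb Ee^{\langle t,\varepsilon\rangle}\le e^{\gamma_L\|t\|_2^2}\quad\text{for all real arrays }t,\qquad\gamma_L\le4 .$$
For $L=2$, take a constant array with a random sign, and $\gamma_2=2$. For $L\ge4$, join four independent arrays of side $L/2$ and condition on $\|\varepsilon\|\le8L^{3/2}$. By Chernoff's bound, this event has probability
$$P\ge1-2\cdot6^Le^{-4L}\ge1-2^{-L}.$$
The event is symmetric. So, for $Z=\langle t,\varepsilon\rangle$, the conditional mean of $e^Z$ equals that of $\cosh Z$, which is at most
$$1+(\mathbb E\cosh Z-1)/P\le(\mathbb E\cosh Z)^{1/P}.$$
We may thus take $\gamma_L=\gamma_{L/2}/(1-2^{-L})$, which stays below $4$.

By compactness, there is an infinite array that is constant on aligned $2\times2$ squares and has norm at most $8L^{3/2}$ on every aligned dyadic square of side $L$. Any $K\times K$ square splits into maximal aligned dyadic squares, $O(K/L)$ of them of side $L$. A change of offset only rescales $y$. The norm of the square is therefore $O(\sum_LKL^{1/2})=O(K^{3/2})$.

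Take $K=\lceil\log_2N\rceil$. A segment of length at most $N$ contains at most two indices divisible by $2^K$ or $3^K$. Hence (7) gives $W(N)=O(K^{3/2})$.

Given a local limit, pass to a subsequence along which the array $\chi_3(d_0)\varepsilon(a+\cdot,b+\cdot)$ converges in law, jointly with $(X,z)$. Its limit $\varepsilon'$ is independent of $z$. Almost surely $X_h=\Phi(z+h)$, where
$$\Phi(z)=(-1)^j\varepsilon'(j,k)\,\chi_3(z_3/3^k),\qquad j=\operatorname{ord}_2z,\quad k=\operatorname{ord}_3z,$$
because this expression is continuous outside a null set. The function $\Phi$ depends on $z_3$. It also depends on $z_2$, since $\varepsilon'(j,0)=\varepsilon'(j+1,0)$ for $j=0$ or $j=1$. We conclude by (1). ∎

## 5 Results

We begin with the inverse theorem. By Theorem 1, its exponent $3/2$ cannot be increased.

**Theorem 2.** Let $x$ be a $\pm1$ sequence such that
$$\liminf_{N\to\infty}\frac{W(N)(\log\log N)^4}{(\log N)^{3/2}}=0.\tag{8}$$
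Then, in every local limit, $X$ is almost surely $p$-adically periodic for some prime $p$, which may be random. More precisely, $X_h=F(z+h)$, where $F$ is a $\pm1$ function of $z_p$ alone, with mean zero.

*Proof.* By (3), $\lambda=v(1)=0$. Thus $X_h=F(z+h)$, and $F$ takes the values $\pm1$ and has mean zero. By (4), $v(q)=0$ when $q$ has at least three prime factors. By Proposition 1(b), the same holds when $q$ has two. Therefore
$$F=\sum_pF^{(p)},\qquad F^{(p)}=\sum_{i\ge1}F_{p^i},$$
and $F^{(p)}$ depends only on $z_p$.

Fix $F$, and choose $p$ with $F^{(p)}\ne0$. Then $F^{(p)}$ and $F-F^{(p)}$ are independent functions of $z$. A sum of two independent nonconstant variables has at least three points in its support. Hence $F=F^{(p)}$, and (1) completes the proof. ∎

**Theorem 3.** For every $\pm1$ sequence $x$ there is $c=c(x)>0$ such that $W(N)\ge c\log N$ for all $N$.

*Proof.* Take any local limit. If $\lambda>0$ or $v(1)>0$, use (3). Otherwise Lemma 1 gives $v(q_0)>0$ for some $q_0>1$. Use Proposition 1(a) if $q_0$ is a prime power, and (4) if it is not. Small $N$ are covered by $W\ge1$. ∎

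Next, we show that the prime $3$ is the best choice in mean square.

**Theorem 4.** Every local limit of every $\pm1$ sequence satisfies
$$\liminf_{N\to\infty}\frac{\sigma^2(N)}{\log_3N}\ge\frac49 .$$
Equality holds if and only if, almost surely, $X_h=F(z_3+h)$ with $F(3^km)=\varepsilon_k\chi_3(m)$ for $m\in\mathbb Z_3^\times$ and some signs $\varepsilon_k$. In particular, it holds for the improved Walters sequence.

*Proof.* We may assume that the lower limit is finite. By (3) and (4), $\lambda=v(1)=0$ and $v$ is supported on prime powers. As in Theorem 2, $F=F^{(p)}$ for a random prime $p$.

Fix $p$. The functions $y_k(m)=F^{(p)}(p^km)$ on $\mathbb Z_p^\times$ all have the same law, by stationarity. They have mean zero, since every $F^{(p)}(p^k\,\cdot)$ does. Let $b_p(j)$ be the expected squared norm of the projection of $y_0$ onto the multiplicative characters of conductor $p^j$. Then $\sum_p\sum_{j\ge1}b_p(j)=1$ and $b_2(1)=0$.

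A character of conductor $p^j$, placed on $p^k\mathbb Z_p^\times$, has squared norm $(1-1/p)p^{-k}$. Its additive frequencies all have denominator $p^{k+j}$. Hence
$$v(p^i)=(1-1/p)\sum_{1\le j\le i}p^jb_p(j),$$
and (3) gives
$$\liminf_{N\to\infty}\frac{\sigma^2(N)}{\log N}\ \ge\ \sum_{p,j}b_p(j)\,\frac{p^j(1-p^{-2})}{6\log p}.$$
Among prime powers $p^j\ge3$, the last fraction has its unique minimum $4/(9\log3)$ at $p^j=3$. This proves the bound. Equality forces $b_3(1)=1$, which is the stated form of $F$.

Conversely, that form gives $v(3^i)=2$ for all $i\ge1$. By Lemma 1, the denominator $3^i$ contributes $\frac49+O(3^i/N)$ to $\sigma^2(N)$ when $3^i\le N$. By Parseval's identity, it contributes $O(N/3^i)$ otherwise. So $\sigma^2(N)=\frac49\log_3N+O(1)$. ∎

For completely multiplicative sequences, the inverse theorem determines $x$ itself.

**Theorem 5.** Let $x$ be a completely multiplicative $\pm1$ sequence.

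(a) If (8) holds, there are a prime $p$, a sign $\eta$ and a non-principal real character $\chi$ of $p$-power conductor such that $x_{p^km}=\eta^k\chi(m)$ whenever $p\nmid m$.

(b) In all cases $\liminf W(N)/\log_3N\ge1$. Equality holds exactly for the two sequences $x_{3^km}=(\pm1)^k\chi_3(m)$.

*Proof.* (a) Take a local limit. Since $\lambda=0$, we have $\widehat\mu(h)\ne0$ for some $h\ge1$. So the logarithmic averages of $x_nx_{n+h}$ do not tend to zero. For real multiplicative sequences, Tao's theorem [15, Corollary 1.5], combined with [11, Appendix C], then provides a real primitive character $\chi$, possibly trivial, such that
$$\sum_{p\in\mathcal P}1/p<\infty,\qquad\mathcal P=\{p:x_p\ne\chi(p)\}.$$

Factor $\chi=\prod_p\chi^{(p)}$ into characters of $p$-power conductor. For $p\in\mathcal P$, define a function on $\mathbb Z_p\setminus\{0\}$ by
$$g_p(p^km)=\eta_p^k\,\chi^{(p)}(m),\qquad\eta_p=x_p\prod_{\ell\ne p}\chi^{(\ell)}(p).$$
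Each $g_p$ is nonconstant, and checking on primes shows that $x_n=\prod_{p\in\mathcal P}g_p(n)$.

For $p$ not dividing the conductor, $g_p(n)=1$ unless $p\mid n$. The convergence of $\sum_{\mathcal P}1/p$ therefore gives $F=\pm\prod_{p\in\mathcal P}g_p(z_p)$. This function depends on every $z_p$ with $p\in\mathcal P$, so Theorem 2 forces $\mathcal P=\{p\}$. If $\chi$ were trivial, $F$ would have the nonzero mean $\pm(p-1)/(p+1)$. This proves (a).

(b) If the lower limit is finite, then (a) applies. With $P(y)=\sum_{m\le y}\chi(m)$, we have
$$\sum_{n\le y}x_n=\sum_{k\ge0}\eta^kP(\lfloor y/p^k\rfloor).\tag{9}$$

Let $p$ be odd, and put $\rho=\max P-\min P$. The $k$-th term of (9) depends on a single digit of $y$, so $W(p^K)\ge\rho K$. By Parseval's identity and the modulus of the Gauss sum, $P$ has variance $(p^2-1)/(12p)$ over a period. Hence
$$\rho\ge\Big\lceil\sqrt{(p^2-1)/(3p)}\,\Big\rceil .$$
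This exceeds $\log_3p$ for every prime $p\ge5$ except $11$. For $p=11$ we have $P(5)=3>\log_311$.

For $p=3$ we have $\rho=1$. A segment of length at most $3^K$ contains at most one multiple of $3^K$, so $K\le W(3^K)\le K+1$. This is the case of equality.

For $p=2$ we show that $W(2^K)\ge K-O(1)$, which gives strict inequality. For conductor $4$, the value $P(\lfloor y/2^k\rfloor)$ indicates whether the binary digits $k$ and $k+1$ differ. These indicators can be prescribed freely. For conductor $8$, Table 1 gives two periodic digit patterns whose mean terms in (9) differ by at least $1$. ∎

| $P(0),\dots,P(7)$ | $\eta$ | Repeated digit patterns | Mean term of (9) |
|---|---|---|---|
| $0,1,1,0,0,-1,-1,0$ | $+1$ | 100 and 011 | $2/3$ and $-2/3$ |
| $0,1,1,0,0,-1,-1,0$ | $-1$ | 01 and 10 | $1$ and $-1$ |
| $0,1,1,2,2,1,1,0$ | $+1$ | 01 and 0 | $1$ and $0$ |
| $0,1,1,2,2,1,1,0$ | $-1$ | 0011 and 0110 | $1/2$ and $-1/2$ |

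*Table 1. The two characters of conductor 8. Digits are listed from the least significant one.*

## 6 Conclusions

When discrepancy is measured on all segments of HAPs, the periodic structure observed in [10] is necessary. Below $(\log N)^{3/2-\varepsilon}$, typical stretches of a sequence are almost periodic with respect to the powers of one prime. At $(\log N)^{3/2}$, a second prime can appear. Growth slower than logarithmic is impossible, and the prime $3$ is optimal in mean square.

We have not determined whether $\liminf W(N)/\log_3N\ge1$ holds without multiplicativity, or even whether the constant in Theorem 3 can be made absolute. Our arguments also give no bound on the position of an unbalanced segment, which an application to Conjecture 1 would require.
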